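\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\title{Probability of a real spectrum for products of i.i.d.\ real matrices: every limit point is $1$ or at most $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dots$ be i.i.d.\ real matrices of a fixed size, with an arbitrary law, and let $p_n$ be the probability that $X_1X_2\cdots X_n$ has only real eigenvalues. T.~R.~Reddy proved that $p_n\to1$ if $X_1$ has rank one with positive probability. We give a necessary and sufficient condition for $p_n\to1$, without assuming invertibility, irreducibility or moments. For every law we also show that $p_n$ converges to a rational number along each residue class modulo some integer. Each of these limits is either at most $3/4$, or equal to $1$ and approached exponentially fast. The constant $3/4$ is sharp.
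\end{abstract}

\section*{\normalfont \hfil Introduction and results \hfil}

Since the work of Furstenberg and Kesten \cite{FK}, the theory of products of i.i.d.\ matrices has dealt mostly with norms, singular values and moduli of eigenvalues. Accounts can be found in \cite{BQ} and \cite{HM}. Here we ask whether the eigenvalues are real. Throughout, $X_1,X_2,\dots$ are i.i.d.\ real $k\times k$ matrices with law $\nu$, and
\[
A_0=I,\qquad A_n=X_1X_2\cdots X_n,\qquad p_n=\PP(A_n\text{ has only real eigenvalues}).
\]

Lakshminarayan \cite{L} conjectured that $p_n\to1$ for i.i.d.\ standard Gaussian entries, and Forrester \cite{F} proved it. In \cite{NKR}, N.~K.~Reddy treated invertible isotropic matrices with logarithmic moments, other than multiples of orthogonal matrices. Simulations for other entry laws appear in \cite{HJL}. In \cite{R}, T.~R.~Reddy proved that $p_n\to1$ whenever $\PP(\rank X_1=1)>0$. He posed the following conjecture and deduced it for measures with an atom.

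\begin{conjecture}\label{con}
If the entries of $X_1$ are i.i.d.\ with any law $\mu$ on $\R$, then $p_n\to1$.
\end{conjecture}

The strongest later result known to us is due to P\'eneau \cite[Theorem 1.6]{P}. For strongly irreducible and proximal $\nu$, with no moment condition, he showed that $A_n$ has a single eigenvalue of largest modulus with exponentially high probability. Applied to exterior powers, together with the theorem of Goldsheid and Margulis \cite{GM}, this gives $p_n\to1$ for Zariski dense laws on $GL_k(\R)$. So Conjecture \ref{con} can already be extracted from \cite{R}, \cite{P} and \cite{GM}.

These results give sufficient conditions, under which the non-zero eigenvalues have distinct moduli. For a general $\nu$ the moduli need not separate, and one has to control the arguments. We do this for every $\nu$. The constants $C,\beta>0$ below depend on $\nu$.

\begin{theorem}\label{gap}
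For every probability measure $\nu$ on the real $k\times k$ matrices there are an integer $d\ge1$ and rational numbers $\ell_0,\dots,\ell_{d-1}$ such that
\[
p_n\to\ell_i\qquad\text{as } n\to\infty,\quad n\equiv i \pmod d .
\]
For each $i$, either $\ell_i\le3/4$, or $\ell_i=1$ and $1-p_n\le Ce^{-\beta n}$ for all $n\equiv i\pmod d$.
\end{theorem}

To say when $p_n\to1$, we attach a semigroup of invertible matrices to $\nu$. Let $r$ be the least integer such that $\PP(\rank A_n=r)>0$ for some $n\ge1$. If $r=0$, then $A_n=0$ with exponentially high probability and Theorem \ref{gap} is clear. From now on $r\ge1$.

Let $T_n$ be the support of the law of $A_n$. Fix $q\ge0$ and a matrix $b$ with $\rank b=\rank b^2=r$ in the support of the law of $A_q$ restricted to matrices of rank $r$. We check later that such a pair exists. Write $b=UV$, with $U$ of size $k\times r$ and $V$ of size $r\times k$, and put $\varphi(a)=VaU$. Since $\varphi(a)\varphi(a')=\varphi(aba')$, the invertible matrices $\varphi(a)$ with $a\in\bigcup_nT_n$ form a semigroup. Put this semigroup in block triangular form with irreducible diagonal blocks, and let $\Phi(a)$ be the block diagonal part of its element $\varphi(a)$. We denote by $\Delta$ the semigroup of all the $\Phi(a)$, and by $G$ its Zariski closure in $GL_r(\R)$, which is a reductive group. If $X_1$ is almost surely invertible, one may take $q=0$ and $U=V=I$.

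An element $g\in G$ is \emph{regular} (that is, $\R$-regular) if $\Ad g$ has as few eigenvalues of modulus one as is possible in $G$. The group $G$ is \emph{split} if it has a maximal torus which is diagonalizable over $\R$.

\begin{theorem}\label{criterion}
For every $\nu$ with $r\ge1$ the following are equivalent.
\begin{enumerate}
\item[(i)] $p_n\to1$.
\item[(ii)] $1-p_n\le Ce^{-\beta n}$ for all $n$.
\item[(iii)] $\liminf p_n>3/4$.
\item[(iv)] Every regular element of $\Delta$ has only real eigenvalues.
\end{enumerate}
If $G$ is Zariski connected, the number of non-real eigenvalues of $A_n$ converges in probability to a constant. In that case $p_n\to1$ if $G$ is split, and $p_n\to0$ otherwise.
\end{theorem}

Condition (iv) is automatic when $r=1$, so the theorem of \cite{R} is contained in the case $r\le1$. The conjecture is another special case.

\begin{corollary}
If the entries of $X_1$ are i.i.d.\ with any law $\mu$ on $\R$, then $1-p_n\le Ce^{-\beta n}$.
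\end{corollary}

Indeed, an atom of $\mu$ forces $r\le1$. If there is no atom, then $X_1$ is almost surely invertible and $\mu$ has infinite support, so $G=GL_k(\R)$.

We give some more examples. A Zariski dense law on $Sp(2m,\R)$ has $p_n\to1$. For a Zariski dense law on $SO(m,m')$ the limit is $1$ if $|m-m'|\le1$ and $0$ otherwise. When $G$ is disconnected, it does not determine the answer. To see this, let $X_1$ be a uniform $2\times2$ permutation matrix times an independent diagonal matrix with i.i.d.\ entries. Then $p_n=1$ for entries uniform on $[0,1]$ and $p_n=3/4$ for entries uniform on $[-1,1]$, with the same $G$. In particular $3/4$ is sharp. For a uniformly random reflection of the plane, $p_n$ alternates between $1$ and $0$, so residue classes are needed. For rotations by $\pm\theta$ with equal probability and $\theta/\pi$ irrational, $p_{2n}$ is of order $n^{-1/2}$. Thus a limit other than $1$ need not be approached exponentially fast, and we claim no rate for such limits.

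Both theorems come from the following limit law. The \emph{phases} of a matrix are the numbers $\lambda/|\lambda|$, where $\lambda$ runs over its non-zero eigenvalues with multiplicity.

\begin{theorem}\label{law}
For every $\nu$ with $r\ge1$ there are a closed subgroup $H$ of $O(r)$ and an element $u\in O(r)$ normalizing $H$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-Ce^{-\beta n}$, the phases of $A_n$ are the eigenvalues of some element of $u^nH$.
\item[(b)] One can couple $A_n$ with a random $Z_n\in u^nH$ so that $u^{-n}Z_n$ converges in law to the Haar measure of $H$ and, with probability tending to $1$, the phases of $A_n$ are the eigenvalues of $Z_n$.
\item[(c)] Let $W_n$ be Haar distributed on $u^nH$. For each $j$, the probability that $W_n$ has exactly $j$ non-real eigenvalues is rational and eventually periodic in $n$. It differs from the same probability for $A_n$ by $o(1)$.
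\end{enumerate}
\end{theorem}

Every pair $(H,u)$ occurs, as one sees by taking for $\nu$ the Haar measure of $uH$. For laws on $O(k)$, part (b) is the classical limit theorem for random walks on compact groups; see \cite{HM}.

The idea of the proof is to read $A_n$ as a cyclic word. Subwords of rank $r$ cut it into a product of elements of $G$. Strongly contracting subwords make this product regular, and one further subword randomizes its phases. Several ingredients come from earlier work. The cutting is a concrete form of the Rees--Suschkewitsch decomposition \cite{HM}. The group $H$ is a graded version of the sign group of Benoist \cite{B} and of Guivarc'h and Raugi \cite{GR}; the latter authors studied Zariski dense walks on compact extensions of flag varieties of semisimple groups. Finite families of contractions in general position go back to Abels, Margulis and Soifer \cite{AMS}. Inserting them into a random word to avoid moment conditions is the idea of Gou\"ezel \cite{G}, carried over to matrices in \cite{P}. In place of their pivotal times we count systems of brackets. The argument which produces $3/4$ is classical for finite groups; see Miller \cite{Mi}.

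\begin{proof}[Proof of Theorem \ref{gap}, given Theorem \ref{law}]
An orthogonal matrix $x$ has only real eigenvalues if and only if $x^2=I$. By (c), the limits $\ell_i$ exist and are rational, and $\ell_i=\PP(W_n^2=I)$ for large $n\equiv i$.

Suppose this probability exceeds $3/4$, and pick $x\in u^nH$ with $x^2=I$. Then
\[
S=\{h\in H:(xh)^2=I\}=\{h\in H:xhx^{-1}=h^{-1}\}
\]
has Haar measure greater than $3/4$. For $h\in S$, the set of $h'$ with $h',hh'\in S$ has measure greater than $1/2$, and each such $h'$ commutes with $h$. A closed subgroup of measure greater than $1/2$ is all of $H$. Hence $S$ lies in the centre, so $H$ is abelian. Then $S$ is a subgroup, so $S=H$. Thus every element of $u^nH$ has square $I$, for all large $n\equiv i$. Part (a) now gives the exponential bound.
\end{proof}

\section*{\normalfont \hfil Construction of the compact group \hfil}

We first check that $b$ exists. Choose $m\ge1$ with $\PP(\rank A_m=r)>0$, and let $B,B'$ be independent copies of $A_m$ conditioned to have rank $r$. By minimality of $r$, both $BB'$ and $B'B$ have rank $r$ almost surely. So each of $B,B'$ is injective on the image of the other, and $(BB')^2$ has rank $r$. Almost every value of $BB'$ can serve as $b$, with $q=2m$.

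We have $T_mT_n\subset T_{m+n}$. For $n\ge q$ put
\[
\Delta_n=\{\Phi(a):a\in T_{n-q},\ \varphi(a)\text{ invertible}\},
\]
and call $n$ a \emph{degree} of the elements of $\Delta_n$. Then $\Delta_m\Delta_n\subset\Delta_{m+n}$.

Let $\mathcal B$ be the set of $c\in T_q$ of rank $r$ with $\varphi(c)$ invertible. It contains $b$, because $\varphi(b)=(VU)^2$. Factoring $c\in\mathcal B$ through $\R^r$ shows that $c=cU\varphi(c)^{-1}Vc$. Hence, for $c,c'\in\mathcal B$ and all $a,a'$,
\begin{equation}\label{cut}
\varphi(aca')=\varphi(ac)\varphi(c)^{-1}\varphi(ca'),\qquad \rank\varphi(cac')=\rank(cac').
\end{equation}
Taking block diagonal parts respects products, inverses and characteristic polynomials. So the first identity holds for $\Phi$ whenever the terms are defined. The second, applied to independent random $c,c'\in\mathcal B$ and $a=A_{n-3q}$, shows that $\Delta_n\ne\emptyset$ for $n\ge3q$.

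\begin{lemma}\label{cyclic}
Let $a=c_1a_1\cdots c_la_l$ with $c_i\in\mathcal B$ and $a_i\in T_{n_i}$. Put $n=lq+\sum n_i$ and $c_{l+1}=c_1$. If each $c_ia_ic_{i+1}$ has rank $r$, then the non-zero eigenvalues of $a$ are the eigenvalues of
\[
g=\prod_{i=1}^l\Phi(c_i)^{-1}\Phi(c_ia_ic_{i+1})\in G .
\]
Moreover $\Phi(c_1)g^t=\Phi(a^tc_1)\in\Delta_{tn+2q}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Substitute $c_i=c_iU\varphi(c_i)^{-1}Vc_i$ and move the initial factor $c_1U$ to the end. This preserves the non-zero eigenvalues. The last assertion follows by repeated use of \eqref{cut}.
\end{proof}

Next we recall the structure of $G$. By Mostow's theorem \cite{Mo}, a completely reducible real algebraic group is stable under transposition in a suitable basis, which we now use. Let $G^0$ be the identity component of $G$ as a Lie group, and let $\mathfrak g$ be its Lie algebra. Choose a maximal abelian subspace $\mathfrak a$ of the symmetric matrices in $\mathfrak g$, and a Weyl chamber in it. Let $\mathfrak n$ be the sum of the positive root spaces. Put
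\[
\sA=\exp\mathfrak a,\qquad \sN=\exp\mathfrak n,\qquad \sN^-=\sN^T,
\]
\[
\sM=\{m\in G\cap O(r):\Ad(m)\mathfrak a=\mathfrak a,\ \Ad(m)\mathfrak n=\mathfrak n\},\qquad \sP=\sM\sA\sN .
\]
Let $\pi:\sP\to\sM$ be the homomorphism with kernel $\sA\sN$.

Give $\mathfrak g$ the inner product $\operatorname{tr}(XY^T)$. Let $\xi$ be a unit vector spanning the line $\Lambda^{\dim\mathfrak n}\mathfrak n$ in $\Lambda^{\dim\mathfrak n}\mathfrak g$, and let $E$ be the span of $G\xi$. (If $\mathfrak n=0$, then $E=\R$.) We write $\tau$ for the representation of $G$ on $E$, and abbreviate $\tau(g)v$ to $gv$. Then $\tau(g^T)=\tau(g)^T$. Put
\[
\|g\|=\|\tau(g)\|,\qquad \chi(g)=\langle g\xi,\xi\rangle,\qquad \Omega=\{g\in G:\chi(g)\ne0\}.
\]
We write $[v]$ for the line through $v$, and $\Pi$ for the orthogonal projection onto $[\xi]$. On $\sM$ we use the bi-invariant distance $|m-m'|$ given by the operator norm on $\R^r$.

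For $G^0$ the following facts are standard consequences of the Iwasawa and Bruhat decompositions \cite[Chapter VII]{K}. They extend to $G$ because $G=G^0\sM$, by the Cartan decomposition and the conjugacy of Weyl chambers.
\begin{enumerate}
\item[(F1)] $G^0$ acts irreducibly on $E$. The stabilizer of $[\xi]$ in $G$ is $\sP$, the orbit $G[\xi]\cong G/\sP$ is compact, and $\sP\cap\sP^T=\sM\sA$.
\item[(F2)] Multiplication $\sN^-\times\sM\times\sA\times\sN\to\Omega$ is a diffeomorphism. The map $y\mapsto y\xi$ is a homeomorphism from $\sN^-$ onto the closed set of $v\in E$ with $\langle v,\xi\rangle=1$ and $[v]\in G[\xi]$.
\end{enumerate}
Irreducibility under the connected group $G^0$ and Zariski density give one more fact.
\begin{enumerate}
\item[(F3)] If $v\ne0$, neither $\Delta v$ nor $\Delta^Tv$ lies in a finite union of proper subspaces of $E$.
\end{enumerate}

For $g\in\Omega$ write $g=g_-\,\psi(g)\,a\,g_+$ as in (F2). Then
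\begin{equation}\label{parts}
g_-\xi=g\xi/\chi(g),\qquad g_+^T\xi=g^T\xi/\chi(g).
\end{equation}
If $p\in\sP$ and $g,g',gg'\in\Omega$, then
\begin{equation}\label{psi}
\psi(gp)=\psi(g)\pi(p),\qquad \psi(gg')=\psi(g)\,\psi(g_+g'_-)\,\psi(g').
\end{equation}
Since $\psi$ is continuous and equals $I$ on $\sN$ and on $\sN^-$, the middle factor $\psi(g_+g'_-)$ tends to $I$ when one of $g_+,g'_-$ tends to $I$ and the other stays in a compact set. For $x\in\Omega$ put
\[
D(x)=\|\tau(x)/\chi(x)-\Pi\|.
\]
By \eqref{parts} and (F2), $x_-$ and $x_+$ tend to $I$ as $D(x)\to0$.

A linear map is \emph{proximal} if it has exactly one eigenvalue of largest modulus, counted with multiplicity. The eigenline is its \emph{attracting line}, and the invariant complement is its \emph{repelling hyperplane}. An element $g\in G$ is regular if and only if $\tau(g)$ is proximal. Indeed, both properties are unchanged on passing to a power lying in $G^0$, and then to its hyperbolic part. That part is conjugate to $\exp X$ with $X$ in the closed chamber, and both properties say that $X$ is in the open chamber. The attracting line of a regular element lies in $G[\xi]$, since this orbit is closed and spans $E$.

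The theorem of Goldsheid and Margulis (\cite{GM}; see also \cite[Chapter 6]{BQ}) states that a strongly irreducible semigroup of invertible real matrices contains a proximal element if its Zariski closure does. So $\Delta$ contains a regular element $\gamma$. We may take it of positive degree, since only $I$ can have degree $0$, and if $I$ is regular then so is every element.

Let $g_1[\xi]$ and $g_2[\xi]$ be the attracting lines of $\gamma$ and $\gamma^T$. They are not orthogonal, so $g_2^Tg_1=yp$ with $y\in\sN^-$ and $p\in\sP$. For $h=g_1p^{-1}=(g_2^T)^{-1}y$, both $h^{-1}\gamma h$ and its transpose have attracting line $[\xi]$. After conjugating $\Phi$ by $h$ we may therefore assume that
\begin{equation}\label{gamma}
\gamma\in\sM\sA,\qquad \tau(\gamma^t)/\chi(\gamma)^t\to\Pi\quad(t\to\infty).
\end{equation}

We can now define $H$ and $u$. Let $\widehat K$ be the closed subgroup of $\sM\times\mathbb Z$ generated by the pairs $(\psi(g),n)$ with $g\in\Delta_n\cap\Omega$. Take $g\in\Delta_{3q}$ and $g'\in\Delta_{3q+1}$. By (F3) some $h\in\Delta$ has $hg,hg'\in\Omega$. Hence $\widehat K$ contains an element $(u,1)$. Put
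\[
H=\{h:(h,0)\in\widehat K\},\qquad K=\overline{\textstyle\bigcup_{n\in\mathbb Z}u^nH}\subset\sM .
\]
Then $u$ normalizes $H$, the quotient $K/H$ is abelian, and $\psi(\Delta_n\cap\Omega)\subset u^nH$. The next lemma connects these cosets with eigenvalues.

\begin{lemma}\label{exact}
Let $g\in G$ be regular with attracting line $z[\xi]$, where $z\in G$. Suppose that for some $h,h'\in G$ and integers $n,n_0$ we have $hg^th'\in\Delta_{tn+n_0}$ for all $t\ge1$. Then the phases of $g$ are the eigenvalues of some $Z\in u^nH$. If $hz\in\Omega$ and $h'\xi$ is outside the repelling hyperplane of $g$, one can take $Z=\psi(hgz)\psi(hz)^{-1}$.
\end{lemma}

\begin{proof}
We first show that the phases of $p\in\sP$ are the eigenvalues of $m=\pi(p)$. Let $p\in ma\sN$ with $a\in\sA$. By averaging, find $X_0$ in the open chamber fixed by $\sM$. Then $e^{-tX_0}pe^{tX_0}\to ma$, so $p$ and $ma$ have the same eigenvalues. As $\Ad(m)$ is orthogonal on $\mathfrak a$, we can write $\log a=X+Y-\Ad(m^{-1})Y$ with $X,Y\in\mathfrak a$ and $\Ad(m)X=X$. Then $e^Ymae^{-Y}=me^X$, where $e^X$ is positive definite and commutes with $m$. This proves the claim.

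By (F3), multiplying $h$ on the left and $h'$ on the right by elements of $\Delta$, we may assume the two additional conditions. Put $p=z^{-1}gz\in\sP$. By \eqref{psi}, $Z=\psi(hz)\pi(p)\psi(hz)^{-1}$, so the eigenvalues of $Z$ are the phases of $g$. Since $g^th'[\xi]\to z[\xi]$, we can write $g^th'=z_tp_t$ with $z_t\to z$ and $p_t\in\sP$. For large $t$, both $hz_t$ and $hgz_t$ lie in $\Omega$, and
\[
\psi(hg^{t+1}h')\,\psi(hg^th')^{-1}=\psi(hgz_t)\,\psi(hz_t)^{-1}\longrightarrow Z .
\]
The left side belongs to the closed set $u^nH$.
\end{proof}

In the other direction, elements of $H$ can be approximated by means of words of a common degree.

\begin{lemma}\label{dense}
Given $h_1,\dots,h_J\in H$ and $\eta>0$, there are $m\ge1$ and $x_1,\dots,x_J\in\Delta_m\cap\Omega$ with $D(x_j)<\eta$ and $|\psi(x_j)-h_j|<\eta$. If $J=1$, this holds for every $h_1\in K$.
\end{lemma}

\begin{proof}
Call a possibly empty product of the generators $(\psi(g),n)$, without inverses, a \emph{positive word}. Its two coordinates are its value and its degree.

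Let $h\in H$. Approximate $(h,0)$ by a product of generators and their inverses of total degree $0$. Let $\theta_1^{-1},\dots,\theta_l^{-1}$ be the inverses which occur. By compactness there is $e\ge2$ such that all the $\theta_i^e$ have values as close to $I$ as we wish. Replacing each $\theta_i^{-1}$ by $\theta_i^{e-1}$ gives a positive word with value close to $h$. The positive word $\theta_1^e\cdots\theta_l^e$ has the same degree and value close to $I$.

Let $\omega_j,\omega_j'$ be these two words for $h=h_j$. The $J$ words
\[
\omega_1'\cdots\omega_{j-1}'\,\omega_j\,\omega_{j+1}'\cdots\omega_J'
\]
have a common degree, and their values are as close to the $h_j$ as we wish. A single element of $K$ is also a limit of values of positive words, because a closed subsemigroup of a compact group is a group.

Let $L$ bound the number of letters in these words. To a word whose letters come from $g_1,\dots,g_l$ associate
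\[
x=\gamma^tg_1\gamma^tg_2\cdots\gamma^tg_l\,\gamma^{t(L+1-l)} .
\]
These elements of $\Delta$ again have a common degree, which is positive. Let $t\to\infty$ along a sequence with $\pi(\gamma)^t\to I$. By \eqref{gamma}, $\tau(x)/\chi(\gamma)^{t(L+1)}\to\chi(g_1)\cdots\chi(g_l)\Pi$. So $x\in\Omega$ for large $t$, and $D(x)\to0$. The same holds for the part of $x$ to the right of each $g_i$. Applying \eqref{psi} from right to left gives $\psi(x)\to\psi(g_1)\cdots\psi(g_l)$.
\end{proof}

\section*{\normalfont \hfil Regular products \hfil}

We begin with a standard cone estimate.

\begin{lemma}\label{cone}
Let $0<\alpha\le1$ and $0<\eta\le\alpha^2/16$. For $i$ modulo $l$, let $s_i,w_i$ be linear maps of $E$ and $e_i,f_i$ unit vectors such that
\[
\|w_i\|=1,\qquad \|s_i-e_if_i^T\|\le\eta,\qquad |\langle w_ie_{i+1},f_i\rangle|\ge\alpha .
\]
Then $g=s_1w_1\cdots s_lw_l$ is proximal, $e_1$ is outside its repelling hyperplane, and its attracting line contains a vector within $4\eta/\alpha$ of $e_1$.
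\end{lemma}

\begin{proof}
Put $\theta=4\eta/\alpha\le\alpha/4$. If $|v-e_{i+1}|\le\theta$, then $\lambda=\langle w_iv,f_i\rangle$ satisfies $|\lambda|\ge\alpha/2$ and $|s_iw_iv-\lambda e_i|\le2\eta$. So $s_iw_iv=\lambda v'$ with $|v'-e_i|\le\theta$. Hence $g^te_1$ is a vector within $\theta$ of $e_1$ times a scalar of modulus at least $(\alpha/2)^{lt}$. In particular the spectral radius of $g$ is at least $(\alpha/2)^l$. Also $\|\Lambda^2g\|\le(2\eta)^l\le(\alpha^2/8)^l$, so all other eigenvalues have modulus at most $(\alpha/4)^l$. The three assertions follow.
\end{proof}

The case $l=1$ lets us compute phases uniformly in a factor $w$ of arbitrary size.

\begin{lemma}\label{glue}
For $\alpha,\delta\in(0,1]$ there is $\eta>0$ with the following property. Let $x,w\in\Omega$ satisfy $D(x)\le\eta$ and $|\chi(w)|\ge\alpha\|w\|$. Suppose that $w(xw)^t\in\Delta_{tn+n_0}$ for some $n,n_0$ and all $t\ge1$. Then $xw$ is regular, and its phases are the eigenvalues of an element $Z=Z(x,w)\in u^nH$ with $|Z-\psi(w)\psi(x)|\le\delta$.
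\end{lemma}

\begin{proof}
Apply Lemma \ref{cone} to $\tau(x)/\chi(x)$ and $\tau(w)/\|w\|$, with $e_1=f_1=\xi$. For small $\eta$ the element $g=xw$ is regular and $\xi$ is outside its repelling hyperplane. By (F2) its attracting line is $y[\xi]$ with $y\in\sN^-$, where $y\to I$ as $\eta\to0$, uniformly in $x$ and $w$. Thus $|\chi(wy)|\ge\alpha\|w\|/2$ for small $\eta$. By \eqref{parts} and (F2), $w_+$ and $(wy)_-$ stay in compact sets depending only on $\alpha$.

Use Lemma \ref{exact} with $h=w$, $h'=I$ and $z=y$. We have $gy=yp$ with $p\in\sP$ and $\pi(p)=\psi(x\cdot wy)$. So \eqref{psi} gives
\[
Z=\psi(wy)\,\psi(x\cdot wy)\,\psi(wy)^{-1}
=\psi(w)\,\psi(w_+y)\,\psi(x)\,\psi\bigl(x_+(wy)_-\bigr).
\]
The second and fourth factors tend to $I$ uniformly as $\eta\to0$.
\end{proof}

\begin{lemma}\label{family}
For every $\delta>0$ there are $\eps\in(0,1]$, $m\ge1$, elements $g_1,\dots,g_J\in\Delta_m$ and unit vectors $e_j,f_j\in E$ such that $s=g_j$ satisfies
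\begin{equation}\label{near}
\bigl\|\tau(s)/\|s\|-e_jf_j^T\bigr\|<\eps^4/16 ,
\end{equation}
and such that, for every unit vector $v$, each of the inequalities $|\langle e_j,v\rangle|<\eps$ and $|\langle f_j,v\rangle|<\eps$ holds for at most $\delta J$ indices $j$.
\end{lemma}

\begin{proof}
By (F3) we can choose inductively $h_1,h_2,\dots\in\Delta$ so that any $\dim E$ of the vectors $h_i\xi$ are linearly independent. Keep $L\ge\dim E/\delta$ of them whose degrees are congruent modulo the degree of $\gamma$. Multiplying on the right by powers of $\gamma$ makes the degrees equal and does not change the lines $h_i[\xi]$. In the same way choose $h'_1,\dots,h'_L\in\Delta$ of equal degree such that any $\dim E$ of the vectors $(h_i')^T\xi$ are independent.

Normalize both families of vectors. By compactness there is $\eps\in(0,1]$ such that, for each unit vector $v$, fewer than $\dim E$ members of either family have inner product with $v$ of modulus below $\eps$. Now take the $L^2$ elements $h_i\gamma^th'_{i'}$ with $t$ even and large. They satisfy \eqref{near}, since $\tau(h_i\gamma^th'_{i'})/\chi(\gamma)^t\to(h_i\xi)((h'_{i'})^T\xi)^T$.
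\end{proof}

If $j,j'$ are independent uniform indices and $w\in G$ is fixed, then
\begin{equation}\label{bad}
\PP\bigl(|\langle we_{j'},f_j\rangle|<\eps^2\|w\|\bigr)\le2\delta .
\end{equation}
To see this, take a unit vector $v$ with $|w^Tv|=\|w\|$. With probability at least $1-\delta$ we have $|we_{j'}|\ge|\langle e_{j'},w^Tv\rangle|\ge\eps\|w\|$. Then condition on $j'$ and use the property of the $f_j$.

\begin{lemma}\label{brackets}
Take $\delta=1/32$ in Lemma \ref{family}, and let $N\ge2$ be even. Let $(s_i,j_i)$, $1\le i\le N$, be independent pairs in which $j_i$ is uniform and $s_i\in G$ satisfies \eqref{near} with $j=j_i$. For any fixed $w_1,\dots,w_N\in G$,
\[
\PP(s_1w_1\cdots s_Nw_N\text{ is not regular})\le2^{-N}.
\]
\end{lemma}

\begin{proof}
Place the indices on an oriented circle. For $i\ne i'$ let $w_{i,i'}=w_is_{i+1}w_{i+1}\cdots s_{i'-1}w_{i'-1}$ be the product strictly between $s_i$ and $s_{i'}$. Call the ordered pair $(i,i')$ \emph{bad} if
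\[
|\langle w_{i,i'}e_{j_{i'}},f_{j_i}\rangle|<\eps^2\|w_{i,i'}\| .
\]
This event depends only on the variables indexed by the arc $[i,i']$. By \eqref{bad}, its probability is at most $1/16$, given all the variables with index other than $i,i'$.

Start with all $N$ indices. As long as some surviving index forms a bad pair with the next surviving one, delete both. If the procedure stops with survivors, there are at least two. Lemma \ref{cone} with $\alpha=\eps^2$, applied after normalization to the surviving $s_i$ and the products between them, then shows that a cyclic rotation of the product is regular. So the product itself is regular.

Otherwise the indices have been divided into $N/2$ bad pairs $(i,i')$, and any two of their arcs are disjoint or nested. Such a system of brackets is determined by its set of left ends: the partner of $i$ is the first $i'$ for which $[i,i']$ contains as many right ends as left ends. So there are at most $2^N$ systems. Fix one and order its pairs by increasing length of arc. The ends of a pair lie in none of the earlier arcs. By successive conditioning, all its pairs are bad with probability at most $16^{-N/2}$. A union bound finishes the proof.
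\end{proof}

\section*{\normalfont \hfil Proofs of the limit law and the criterion \hfil}

We first explain how prescribed subwords are found in $A_n$. A \emph{pattern} is a finite sequence of independent random matrices, the $i$-th of which has a law bounded by a constant times the law $\nu^{*m_i}$ of $A_{m_i}$, where $\sum m_i\ge1$. Then $\bigotimes_i\nu^{*m_i}$ is a mixture of the law of the pattern, with some weight $\kappa>0$, and another probability measure.

Cut $X_1\cdots X_n$ into stretches of length $\sum m_i$ and one final piece, and cut each stretch into pieces of lengths $m_i$. Mark the stretches independently with probability $\kappa$. Draw the pieces of a marked stretch from the pattern, and those of an unmarked stretch from the other measure. The product has the law of $A_n$. Unconditionally, the pieces are independent and their laws are convolution powers of $\nu$. So almost surely each piece lies in the corresponding $T_m$, and every product of distinct pieces, in any order, has rank at least $r$. This supplies the rank hypothesis in each use of Lemma \ref{cyclic} below.

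Given a list $g_j=\Phi(a_j)\in\Delta_m$, $1\le j\le J$, with $a_j\in T_{m-q}$, a \emph{slot} for this list is a pattern $(c,\sigma,c')$ of the following kind. The matrices $c,c'$ are copies of $A_q$ conditioned to lie in $\mathcal B$ and in a small neighbourhood of $b$. To obtain $\sigma$, choose a uniform index $j$ and condition $A_{m+q}$ to lie in a small neighbourhood of $ba_jb\in T_{m+q}$. All these conditions have positive probability. The \emph{value} of the slot is
\[
\Phi(c)^{-1}\Phi(c\sigma c')\Phi(c')^{-1}.
\]
At $(b,ba_jb,b)$ it equals $g_j$. By shrinking the neighbourhoods, we make it well defined and as close to $g_j$ as we wish.

\begin{proof}[Proof of Theorem \ref{law}(a)]
Use as pattern a slot for the list of Lemma \ref{family} with $\delta=1/32$, chosen so that its value satisfies \eqref{near}. Outside an event of exponentially small probability there are at least $N$ marked stretches, where $N$ is an even integer of order $n$. Let $(c_i,\sigma_i,c_i')$ be the first $N$ of them, with values $s_i$.

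A cyclic rotation of $A_n$ has the form $\prod_{i=1}^Nc_i\sigma_ic_i'a_i$. By Lemma \ref{cyclic}, the non-zero eigenvalues of $A_n$ are the eigenvalues of $g=s_1w_1\cdots s_Nw_N$, where $w_i=\Phi(c_i'a_ic_{i+1})$. Condition on everything except the $\sigma_i$ and their indices. Then the $w_i$ are fixed, and by Lemma \ref{brackets} the element $g$ is regular with probability at least $1-2^{-N}$. Since $\Phi(c_1)g^t\in\Delta_{tn+2q}$, Lemma \ref{exact} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}(b)]
We compare laws on $\sM$ in the Wasserstein distance of order one, which is invariant under translations. Fix $\delta\in(0,1)$ and make the following choices in order.

Take $\eps$ and the list of Lemma \ref{family} for this $\delta$. Put $C_0=2\|\Phi(b)\|\,\|\Phi(b)^{-1}\|$ and $\alpha=\eps^4/(2C_0^2)$. Take $\eta\le\delta$ from Lemma \ref{glue}. Choose a finite list $(h_j)$ in $H$ whose empirical measure is within $\delta$ of Haar measure, and take the corresponding list $(x_j)$ from Lemma \ref{dense}.

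Use the pattern $(c_0,\sigma',c_1,\sigma,c_2,\sigma'',c_3)$. Here $(c_1,\sigma,c_2)$ is a slot for $(x_j)$, with index $j$ and value $x$. The triples $(c_0,\sigma',c_1)$ and $(c_2,\sigma'',c_3)$ are slots for the list of Lemma \ref{family}, with indices $j',j''$ and values $s',s''$. Take the neighbourhoods so small that $s',s''$ satisfy \eqref{near}, that $x\in\Omega$, and that
\[
D(x)<\eta,\qquad |\psi(x)-h_j|<\delta,\qquad \|\Phi(c_i)\|\,\|\Phi(c_i)^{-1}\|\le C_0 .
\]

With probability tending to $1$ there is a marked stretch. Consider the first one. Let $a'$ be the product of the pieces after it, followed by the pieces before it. Put $a''=\sigma''c_3a'c_0\sigma'$, so that $a=c_1\sigma c_2a''$ is a cyclic rotation of $A_n$. By Lemma \ref{cyclic}, the non-zero eigenvalues of $A_n$ are the eigenvalues of $xw$, where, by \eqref{cut},
\[
w=\Phi(c_2a''c_1)=\Phi(c_2)\,s''w_0s'\,\Phi(c_1),\qquad w_0=\Phi(c_3a'c_0).
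\]
Also $w(xw)^t=\Phi(c_2a''a^tc_1)\in\Delta_{tn+n_0}$ for some $n_0$ independent of $t$.

Let $v',v''$ be the unit vectors along $\Phi(c_1)\xi$ and $\Phi(c_2)^T\xi$. Given $a'$ and the $c_i$, Lemma \ref{family} and \eqref{bad} show that with probability at least $1-4\delta$,
\[
|\langle v',f_{j'}\rangle|\ge\eps,\qquad |\langle w_0e_{j'},f_{j''}\rangle|\ge\eps^2\|w_0\|,\qquad |\langle e_{j''},v''\rangle|\ge\eps .
\]
In that case \eqref{near} gives $|\langle s''w_0s'v',v''\rangle|\ge\frac12\eps^4\|s''\|\|w_0\|\|s'\|$, and hence $|\chi(w)|\ge\alpha\|w\|$.

Let $\mathcal E$ be the event that a marked stretch exists and this last inequality holds. It does not involve $(\sigma,j)$, and $\PP(\mathcal E)\ge1-5\delta$ for large $n$. On $\mathcal E$, Lemma \ref{glue} gives $Z_n\in u^nH$ whose eigenvalues are the phases of $A_n$, with $|Z_n-\psi(w)h_j|\le2\delta$. It is measurable by the formula in the proof of that lemma. In particular $u^{-n}\psi(w)$ is within $2\delta$ of $H$. Let $h_*\in H$ be a nearest point, chosen as a function of $w$. Then
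\[
|u^{-n}Z_n-h_*h_j|\le4\delta .
\]
Given everything except $(\sigma,j)$, the index $j$ is uniform. So on $\mathcal E$ the conditional law of $u^{-n}Z_n$ is within $5\delta$ of Haar measure. Off $\mathcal E$ put $Z_n=u^n$. As $H$ has diameter at most $2$, the law of $u^{-n}Z_n$ is within $15\delta$ of Haar measure for large $n$. Finally let $\delta$ tend to $0$ slowly enough with $n$.
\end{proof}

For $x\in O(r)$ let $R(x)=\dim\ker(x^2-I)$ be the number of real eigenvalues of $x$. This function is only upper semicontinuous, and the cosets $u^nH$ may all be distinct. So (c) needs a further argument.

\begin{proof}[Proof of Theorem \ref{law}(c)]
Let $\mathfrak z$ be an $\Ad(K)$-invariant complement of the Lie algebra of $H$ in that of $K$. Since $K/H$ is abelian, $K$ acts trivially on $\mathfrak z$. Thus $\exp\mathfrak z$ is central in $K$, and $K^0=\exp(\mathfrak z)H^0$. Some power $u^{d_0}$ with $d_0\ge1$ lies in $K^0$, so $u^{d_0}H=zH$ with $z$ central in $K$.

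Fix $i$ and let $n=d_0l+i$ with $l\to\infty$. By (b) and translation invariance, $Y_n=z^{-l}Z_n\in u^iH$ converges in law to the Haar measure of $u^iH$. In particular, the connected component of $Y_n$ is asymptotically uniform among the finitely many components of $u^iH$.

Let $\mathcal C$ be one of these components, and let $F_\zeta\subset\mathbb C^r$ be the eigenspace of $z$ for an eigenvalue $\zeta$. It is $K$-invariant. For $y\in\mathcal C$ write
\[
\det\bigl(t-y^2|_{F_\zeta}\bigr)=Q_{\mathcal C,\zeta}(t)\,\widetilde Q(y,t),
\]
where $Q_{\mathcal C,\zeta}$ is the monic greatest common divisor of the left sides over all $y\in\mathcal C$. For each $t$, the function $\widetilde Q(\cdot,t)$ is real analytic and not identically zero on the connected manifold $\mathcal C$. So its zero set is null. It follows that
\[
\sup_{|t|=1}\PP\bigl(Y_n\in\mathcal C,\ \widetilde Q(Y_n,t)=0\bigr)\to0 .
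\]
Indeed, along any subsequence with $t_n\to t$, we can apply the portmanteau theorem to $(Y_n,t_n)$ and the closed set $\{\widetilde Q=0\}$.

On $F_\zeta$ we have $Z_n^2=\zeta^{2l}Y_n^2$. Hence, with probability tending to $1$, $R(Z_n)$ equals
\[
R_l(\mathcal C)=\sum_\zeta\bigl(\text{multiplicity of }\zeta^{-2l}\text{ as a root of }Q_{\mathcal C,\zeta}\bigr),
\]
where $\mathcal C$ is the component of $Y_n$. For $W_n$ the same formula holds almost surely, with an exactly uniform component. This gives the comparison and the rationality. Each summand is periodic in $l$ if $\zeta$ is a root of unity, and vanishes for large $l$ otherwise. This gives eventual periodicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Conditions (i), (ii) and (iii) are equivalent by Theorem \ref{gap}. By its proof, they hold exactly when all elements of $u^nH$ have square $I$ for all large $n$. The union of these cosets is dense in $K$. So the three conditions are equivalent to
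\begin{equation}\label{two}
h^2=I\quad\text{for all }h\in K .
\end{equation}
By Lemma \ref{exact}, the phases of a regular element of $\Delta$ are the eigenvalues of an element of $K$. Thus \eqref{two} implies (iv).

Conversely, assume (iv) and let $h\in K$. Lemma \ref{dense} gives $x\in\Delta\cap\Omega$ with $D(x)$ and $|\psi(x)-h|$ arbitrarily small. By Lemma \ref{glue} with $w=I$, this $x$ is regular and its phases are the eigenvalues of some $Z\in K$ arbitrarily close to $h$. By (iv), $Z^2=I$. Hence $h^2=I$.

Now let $G$ be Zariski connected. We first show that $K$ is open in $\sM$. The set $\Delta\cap\Omega$ is Zariski dense in $G$, and it lies in $\sN^-K\sA\sN$. Compact linear groups are algebraic, as are $\sN$ and $\sN^-$. The group $\sA$ consists of the positive definite symmetric elements of $G$ which centralize $\mathfrak a$. So $\sN^-K\sA\sN$ is semialgebraic, and by (F2) its dimension is $\dim G-\dim\sM+\dim K$. A semialgebraic set has the same dimension as its Zariski closure \cite[Section 2.8]{BCR}. Therefore $\dim K=\dim\sM$.

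As $G$ is Zariski connected, $\sM\sA$ is the centralizer of $\sA$ and is itself Zariski connected \cite[Sections 11 and 21]{Bo}. For $g=ma\in\sM\sA$ we then have $m^2=g(g^T)^{-1}$. So the set of $ma$ for which $R(m)$ exceeds $R_0=\min_{\sM}R$ is a proper Zariski closed subset of $\sM\sA$, and is null. Hence $R=R_0$ almost everywhere on $\sM$, and therefore almost everywhere on $K$.

The average of the laws of $W_1,\dots,W_n$ tends to the Haar measure of $K$, because every limit point is invariant under $H$ and $u$. By upper semicontinuity,
\[
\limsup_{n\to\infty}\frac1n\sum_{l=1}^n\mathbb E\,R(W_l)\le R_0 .
\]
Since $R\ge R_0$ and the law of $R(W_n)$ is eventually periodic, $R(W_n)=R_0$ almost surely for large $n$. By Theorem \ref{law}(c), the number of non-real eigenvalues of $A_n$ tends to $r-R_0$ in probability.

Finally, $G$ is split exactly when $\mathfrak a$ is its own centralizer in $\mathfrak g$, that is, when $\sM$ is finite. In that case $R=R_0$ everywhere on $\sM$, so $R_0=R(I)=r$ and $p_n\to1$. Otherwise $\sM$ contains a circle group, so $R_0<r$ and $p_n\to0$.
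\end{proof}

\end{document}
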